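# Learning from Implicit Exploration Data without Trusting the Logger

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline evaluation in contextual bandits normally assumes that the logging system used no information about rewards beyond the recorded features. We show that when exploration comes from redeploying deterministic policies, this assumption can be dropped. Assuming only that the world is IID, we construct confidence intervals for policy values that are valid for every logger, including one that adapts to the past and sees the current rewards before acting.

The intervals are short when the log does come from unknown, adaptively chosen deterministic policies that together cover the target policy. Suppose that each deployed policy serves $n\ge2$ of the $T$ events, and that any $m$ policies in the logger's class divide the contexts into $O(m^k)$ regions. Up to a logarithm, the length is at most
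$$T^{-1/2}+\min\{1/n,\ (nT)^{-1/(k+2)}\}.$$

We prove that the exponent is optimal in all three regimes. Two events per deployment suffice for consistency exactly when the class has finite VC dimension, although no deployed policy need be learnable. One event per deployment does not suffice.

## 1 The Problem

An advertising system trains a model, deploys it for a while, and trains again. Each model is deterministic, and the log keeps only the page, the ad and the click. Strehl, Langford and Kakade (2010) observed that such a log still explores, because different deployments show different ads on the same page. They weight each event by the inverse of its estimated frequency over time. Apart from errors in those frequencies, their estimator is biased only downward, which makes it safe to maximize.

That guarantee rests on two assumptions about the logger. The first is that its policies are fixed in advance, and they leave open what can be done when the policies adapt. The second is *unconfoundedness*: given the recorded features, the action is independent of the rewards. An unrecorded feature or a manual override can break it. The estimate can then be far too high, and nothing in the estimate reveals this.

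We remove both assumptions from the safety guarantee and determine what this costs.

### The certified warm start problem

On each round $t=1,\dots,T$:

1. The world draws a context and a reward vector $(x_t,\vec r_t)\sim D$, independently of the past.
2. The logger chooses an action $a_t$. It may use everything drawn so far, **including $\vec r_t$**.
3. The triple $(x_t,a_t,r_{t,a_t})$ is recorded.

We want an interval for the value $V^h=\mathbb E[r_{h(x)}]$ of a policy $h$. It must contain $V^h$ with high probability whatever the logger does. It should also be short when the logger is of the kind described above. Maximizing its lower endpoint then gives a warm start policy together with a certificate of its value.

### Approaches that fail

1. *Importance weighting.* Suppose that an action has click rate $1/4$. The logger takes it whenever it would be clicked, and with probability $1/3$ otherwise. The log has exactly the law produced by a fair coin in a world where the click rate is $1/2$. Importance weighting with perfect frequencies therefore reports twice the true value. Guarantees for adaptive logs (Zhan et al., 2021; Jin et al., 2022) exclude this example by assumption, and also require the logging probabilities. Recent methods for deterministic logs draw on additional structure, such as random clicks in a ranking (Tanaka et al., 2026).

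2. *Sensitivity analysis.* One can postulate a bound on the strength of confounding (Kallus and Zhou, 2018). The answer is then valid only if that bound is correct.

3. *Instrumental variable bounds.* In an IID world, the date is an instrument. The bounds of Manski (1990) collapse to a point if, for each context, some value of the instrument forces the desired action; see also Heckman (1990). This is the closest precedent for our work, and it underlies the use of lenient decision makers by Lakkaraju et al. (2017). Inference for such bounds estimates a regression on the instrument (Chernozhukov et al., 2013). Here each value of the instrument may occur only twice, and the policy attached to it is chosen adaptively.

4. *Learning each deployed policy.* A policy that serves $n$ events can in general be learned only to error of order $1/n$. This error does not decrease as the log grows.

5. *Testing the logger and then trusting it.* Pairs of events from one environment can reveal confounding under assumptions on how environments vary (Karlsson and Krijthe, 2023). An arbitrary logger, however, can act consistently on repeated contexts and select on rewards everywhere else. Lemma 4.1 constructs such a logger.

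### Our Approach

The method has three steps.

1. Use the first half of each deployment to predict the logger's actions in the second half. The predictor may abstain, and it may do so on almost every context.
2. Give every context-action pair a total weight of at most one. Spend this weight on rounds where that action is predicted, before seeing whether the context arrives.
3. Sum the weighted rewards. Wrong predictions and unspent weight count as reward zero for the lower endpoint, and as reward one for the upper endpoint.

This raises three questions.

1. *Why is hidden confounding harmless?* The weights are committed before the event is drawn. By choosing another action, the logger can only replace a nonnegative term by zero. It can therefore widen the interval but cannot invalidate it (Theorem 3.1).

2. *How can one earlier event predict an action?* We build a random partition of the contexts on whose cells every policy in the class is nearly constant. We predict only when a context falls in a cell already visited during the same deployment. With about $m^k$ cells, the error rate is about $1/m$ and about $nT/m^k$ rounds are usable. Balancing these gives the rate $(nT)^{-1/(k+2)}$ (Section 3.1).

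3. *Can a better method use the other rounds?* Not enough to improve the exponent. On rounds where the action is uncertain, a confounded logger can imitate an honest one exactly (Section 4).

The resulting rates, for the worst class with a given $k$, are as follows.

| Events per deployment | Interval length | Method |
|---|---|---|
| $n=1$ | constant | none is consistent |
| $2\le n\le T^{1/(k+1)}$ | $(nT)^{-1/(k+2)}$ | match contexts |
| $T^{1/(k+1)}\le n\le\sqrt T$ | $1/n$ | learn each policy |
| $n\ge\sqrt T$ | $T^{-1/2}$ | learn each policy |

The last row is the rate of a randomized experiment. For $n=2$ we also determine the rate class by class (Theorem 4.2).

## 2 Formal Problem Setup and Assumptions

Contexts lie in $X$, the action set $A$ has $K\ge2$ elements, and rewards lie in $[0,1]$. The distribution $D$ is unknown and arbitrary. We also write $D$ for its marginal on $X$. Let $\mathcal H$ be a finite set of deterministic target policies, let $\delta\le1/4$, and put $\ell=\ln(2|\mathcal H|/\delta)$. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences. We assume the usual measurability of suprema over policy classes.

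A **logger** chooses $a_t$ as a function of $(x_1,\vec r_1),\dots,(x_t,\vec r_t)$ and an independent private seed. This includes loggers that use unrecorded IID features, since those can be generated from $(x_t,\vec r_t)$ and the seed.

A possibly randomized procedure returning intervals $I(h)$ is **valid** if
$$\Pr\big(V^h\in I(h)\text{ for all }h\in\mathcal H\big)\ge1-\delta$$
for every $D$ and every logger.

The following definitions are used only to bound the length $|I(h)|$. Divide the rounds in advance into $S$ consecutive **deployments** of $n$ rounds, so that $T=Sn$. A **deployed logger** chooses a kernel $\kappa_j(a\mid x,\vec r)$ before deployment $j$, using all earlier events and its private randomness. It applies this kernel independently to the next $n$ events. Put
$$p_j(a\mid x)=\int\kappa_j(a\mid x,\vec r)\,D(d\vec r\mid x),\qquad \bar p=\frac1S\sum_jp_j .$$

Given a threshold $\tau\in(0,1]$ and a known class $\Pi$ of deterministic policies, define
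$$u_\tau(h)=D\{x:\bar p(h(x)\mid x)<\tau\},$$
$$\eta_j=\inf_{\pi\in\Pi}\int\big(1-p_j(\pi(x)\mid x)\big)\,D(dx),\qquad\eta=\frac1S\sum_j\eta_j .$$
Thus $u_\tau(h)$ is the mass of contexts on which $h$ is poorly covered. The quantity $\eta$ is the rate of possibly confounded departures from $\Pi$. Both can be random, and neither is known to the procedure. If every deployment runs a policy from $\Pi$, then $\eta=0$.

We use two growth functions:
$$\Gamma(N)=\max_{x_1,\dots,x_N}\big|\{(\pi(x_1),\dots,\pi(x_N)):\pi\in\Pi\}\big|,$$
$$\Gamma^*(m)=\max_{\pi_1,\dots,\pi_m\in\Pi}\big|\{(\pi_1(x),\dots,\pi_m(x)):x\in X\}\big| .$$
Write $G=1+\ln\Gamma(T)$.

For two actions, finite VC dimension, polynomial growth of $\Gamma$, and polynomial growth of $\Gamma^*$ are equivalent (Assouad, 1983). Applying this to one action at a time shows that, for any fixed $K$, polynomial $\Gamma^*$ implies $G=O(\log T)$. Linear threshold policies on $\mathbb R^k$ have $\Gamma^*(m)=\Theta(m^k)$.

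### Offline interval estimator

Let $n\ge2$ and $s=\lfloor n/2\rfloor$, so that $s\ge n/3$. In each deployment, call the first $s$ rounds **scouting rounds** and the next $s$ rounds **scored rounds**.

Weights $w_t:X\times A\to[0,1]$ are **admissible** if:

- $w_t=0$ unless $t$ is scored;
- $w_t$ is determined by the log before round $t$, the contexts of all scouting rounds, and independent randomness;
- $\sum_tw_t(x,a)\le1$ for every $(x,a)$.

For a target $h$, let $W_t=w_t(x_t,a_t)\mathbf 1\{a_t=h(x_t)\}$. For a fixed $\lambda>0$, define
$$L(h)=\frac1\lambda\Big[\sum_t\ln\big(1+\lambda W_tr_{t,a_t}\big)-\ell\Big],$$
$$U(h)=1-\frac1\lambda\Big[\sum_t\ln\big(1+\lambda W_t(1-r_{t,a_t})\big)-\ell\Big],$$
and set $I(h)=[L(h),U(h)]\cap[0,1]$. An empty interval has length zero.

The logarithm limits the influence of large weights, as in the logarithmic smoothing estimator of Sakhi et al. (2024).

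## 3 Theoretical Results

We first show that all admissible weights give valid intervals. We then construct weights that give short intervals, and finally use them to select a policy.

**Theorem 3.1.** *For any admissible weights and any fixed $\lambda>0$, the intervals $I(h)$ are valid. If $\mathbb E\sum_tW_t^2\le v$ and $\lambda=\sqrt{\ell/v}$, then*
$$\mathbb E|I(h)|\le1-\mathbb E\sum_tW_t+4\sqrt{v\ell}.\tag{1}$$

The first claim is a weighted form of the classical principle that selecting terms of an IID sequence in advance cannot bias them (Doob, 1936).

*Proof.* Let $\mathcal F_t$ be generated by the first $t$ draws of the world, all scouting contexts, and the private randomness of both the logger and the procedure. For a scored round $t$, the function $w_t$ is $\mathcal F_{t-1}$-measurable and $(x_t,\vec r_t)$ is independent of $\mathcal F_{t-1}$.

Consider the possibly unobserved variable
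$$Y_t=w_t(x_t,h(x_t))\,r_{t,h(x_t)}.$$
Whatever action the logger takes, $W_tr_{t,a_t}\le Y_t$. The conditional means $\mu_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$ satisfy, on every sample path,
$$\sum_t\mu_t=\int\Big(\sum_tw_t(x,h(x))\Big)r_{h(x)}\,D(dx,d\vec r)\le V^h .$$
The products $\prod_{i\le t}(1+\lambda Y_i)e^{-\lambda\mu_i}$ form a nonnegative supermartingale starting at one. Markov's inequality therefore gives, for $y\ge0$,
$$\Pr\big(L(h)>V^h+y\big)\le e^{-\ell-\lambda y}.\tag{2}$$
Replacing each reward $r$ by $1-r$ gives the same bound for $\Pr(U(h)<V^h-y)$. A union bound at $y=0$ proves validity.

For the length, the inequality $\ln(1+z)\ge z-z^2/2$ for $z\ge0$ gives
$$U(h)-L(h)\le1-\sum_tW_t+\frac\lambda2\sum_tW_t^2+\frac{2\ell}\lambda .$$
Also
$$|I(h)|\le U(h)-L(h)+(L(h)-V^h)_++(V^h-U(h))_+ .$$
By (2) and its counterpart, the last two terms have total expectation at most $2e^{-\ell}/\lambda\le\ell/\lambda$. Substituting the value of $\lambda$ proves (1). ∎

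### 3.1 Policy Estimation

After the scouting rounds of deployment $j$, we form a predictor $f_j:X\to A\cup\{\bot\}$, where $\bot$ means abstention. We also use an integer quota $M(x)\ge1$, determined by scouting contexts and independent randomness. On the scored rounds of deployment $j$, set
$$w_t(x,a)=\frac{\mathbf 1\big\{f_j(x)=a\ \text{ and }\ |\{i\le j:f_i(x)=a\}|\le M(x)\big\}}{sM(x)}.\tag{3}$$
These weights are admissible. Exploration scavenging (Langford et al., 2008) normalizes by how often an action was taken. Rule (3) instead counts how often it was predicted at $x$, whether or not $x$ arrived.

Let $\nu(x)=|\{j:f_j(x)=h(x)\}|$. Let $\mathrm{err}_j(x)=1-p_j(f_j(x)\mid x)$, with $\mathrm{err}_j(x)=0$ when $f_j(x)=\bot$. In the rest of this section, an unsubscripted $x$ inside an expectation is a fresh context, independent of everything else.

**Lemma 3.1.** *For a deployed logger, the weights (3) satisfy, for any event $\mathcal E$,*
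$$1-\mathbb E\sum_tW_t\le\Pr(\mathcal E^c)+\Pr\big(\mathcal E,\ \nu(x)<M(x)\big)+\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{M(x)}\sum_j\mathrm{err}_j(x)\Big],\tag{4}$$
*and*
$$\mathbb E\sum_tW_t^2\le\mathbb E\frac1{sM(x)}.\tag{5}$$

*Proof.* Let $J(x)$ contain the first $\min\{\nu(x),M(x)\}$ deployments with $f_j(x)=h(x)$. Given $w_t$ and $\kappa_j$, a scored pair $(x_t,a_t)$ in deployment $j$ has law $D(dx)\,p_j(a\mid x)$. Hence $\mathbb E\sum_tW_t=\mathbb EY$, where
$$Y=\frac1{M(x)}\sum_{j\in J(x)}\big(1-\mathrm{err}_j(x)\big)\in[0,1].$$
If $\nu(x)\ge M(x)$, then $1-Y\le\sum_j\mathrm{err}_j(x)/M(x)$. Use this bound when $\mathcal E$ also holds, and use $1-Y\le1$ otherwise. This proves (4). Inequality (5) follows from $\sum_tw_t(x,a)^2\le1/(sM(x))$. ∎

We need the relative deviation inequality of Vapnik and Chervonenkis, in the form proved by Anthony and Shawe-Taylor (1993). Suppose that a class of sets has at most $F$ traces on any $2N$ points. If $\hat Q$ is the empirical measure of $N$ independent draws from $Q$, then
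$$\Pr\big(\exists E:\ Q(E)-\hat Q(E)>y\sqrt{Q(E)}\big)\le4Fe^{-Ny^2/4}.$$
Using $y\sqrt{Q(E)}\le(Q(E)+y^2)/2$ and integrating the tail gives
$$\mathbb E\sup_E\big(Q(E)-2\hat Q(E)\big)_+\le\frac{4(1+\ln 4F)}N.\tag{6}$$

For a partition $\mathcal P$ of $X$, let
$$\mathrm{dist}(\pi,\mathcal P)=\min_gD\{x:\pi(x)\ne g(x)\},$$
where $g:X\to A$ ranges over functions that are constant on each cell.

**Lemma 3.2.** *Let $m\ge1$, $B=\Gamma^*(m)$ and $1\le N\le T/2$. From a sample $Z$ of $N$ independent contexts, one can draw a random partition $\mathcal P$ with at most $B$ cells such that*
$$\mathbb E_Z\sup_{\pi\in\Pi}\mathbb E\big[\mathrm{dist}(\pi,\mathcal P)\mid Z\big]\le\gamma:=\frac{2\ln B}m+\frac{C(mG+B\ln K)}N .$$

One distribution over partitions serves every policy at once. This is what lets us handle adaptively chosen policies without learning any of them. The lemma is an averaged relative of the low-crossing constructions of Chazelle and Welzl (1989). Its entropy step is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

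*Proof.* Choose one representative for each restriction of $\Pi$ to $Z$. Consider the following finite game. One player chooses fewer than $m$ representatives and partitions $X$ according to their joint values. The other player chooses a representative $\pi$. The first player pays the empirical version of $\mathrm{dist}(\pi,\mathcal P)$.

Fix a mixed strategy of the second player, and draw $\pi_1,\dots,\pi_m$ independently from it. Let $z$ be uniform on the sample. Taking entropies over $z$ with the policies held fixed, the chain rule gives
$$\sum_{i=1}^mH\big(\pi_i(z)\mid\pi_1(z),\dots,\pi_{i-1}(z)\big)\le\ln B .$$
So for some $i$, the $i$th term has expectation at most $(\ln B)/m$.

Every probability vector $p$ satisfies $1-\max_ap_a\le-\ln\max_ap_a\le H(p)$. The partition generated by $\pi_1,\dots,\pi_{i-1}$ therefore has expected cost at most $(\ln B)/m$ against the independent policy $\pi_i$. By the minimax theorem, some distribution over partitions achieves this cost against every $\pi$. Draw $\mathcal P$ from that distribution.

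To pass from the sample to $D$, consider all sets of the form
$$\{x:\pi(x)\ne g(\pi_1(x),\dots,\pi_m(x))\},$$
with $\pi,\pi_1,\dots,\pi_m\in\Pi$ and $g$ arbitrary. They have at most $\Gamma(2N)^{m+1}K^B$ traces on $2N$ points. For every policy and every partition in the game, the true distance is at most twice the empirical distance plus the supremum in (6) over these sets. Taking expectations proves the lemma. ∎

We can now state the main upper bound.

**Theorem 3.2.** *Fix $\Pi$, $n\ge2$ and $\tau$. Let $\Delta$ be either*
$$\Delta_{\rm learn}=\frac G{\tau n}$$
*or, for any integer $m\ge1$ and $B=\Gamma^*(m)$,*
$$\Delta_{\rm match}=\frac{\ln B}{\tau m}+\sqrt{\frac{B\ell}{\tau nT}}+\frac{mG+B\ln K+n}{\tau T}.$$
*There is a procedure that is valid for all loggers and that satisfies, for every $D$, every deployed logger and every $h\in\mathcal H$,*
$$\mathbb E|I(h)|\le\mathbb Eu_\tau(h)+C\left(\frac{\mathbb E\eta}\tau+\sqrt{\frac\ell{\tau T}}+\Delta\right).\tag{7}$$

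The procedure uses no logging probabilities and no reward model. A wrong choice of $\Pi$, $\tau$ or the deployment schedule can lengthen the intervals but does not affect their validity.

*Proof.* Both constructions use the weights (3), so Theorem 3.1 gives validity. We may assume $T\ge48$, since otherwise the interval $[0,1]$ satisfies (7).

**Learning.** Let $f_j\in\Pi$ minimize the number of disagreements with the scouting actions of deployment $j$, and let $M=\lceil\tau S/2\rceil$. Conditionally on $\kappa_j$, apply (6) to the sets $\{(x,a):a\ne\pi(x)\}$. This gives
$$\mathbb E\,\mathrm{err}_j(x)\le2\,\mathbb E\eta_j+CG/s .$$

We always have $p_j(h(x)\mid x)\le\mathbf 1\{f_j(x)=h(x)\}+\mathrm{err}_j(x)$. So if $\bar p(h(x)\mid x)\ge\tau$ and $\nu(x)<M$, then $\sum_j\mathrm{err}_j(x)>\tau S/2$. Take $\mathcal E$ to be the whole space in (4), and apply Markov's inequality:
$$1-\mathbb E\sum_tW_t\le\mathbb Eu_\tau(h)+\frac4{\tau S}\sum_j\mathbb E\,\mathrm{err}_j(x).$$
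By (5) we may take $v=6/(\tau T)$. Now (1) gives (7) with $\Delta_{\rm learn}$.

**Matching: the construction.** Toss a fair coin for each scouting round. On heads, append its context to a reference list. On tails, call the round a *probe*.

Let $N=\lfloor Ss/8\rfloor\ge T/48$. If the list has fewer than $2N$ entries, set all weights to zero. By Chebyshev's inequality, this happens with probability at most $12/T$. Otherwise proceed as follows.

- Draw $\mathcal P$ by applying Lemma 3.2 to the first $N$ entries.
- For each cell $c$, let $N_c$ count the next $N$ entries that lie in $c$. Put
$$\hat D(c)=\frac{N_c+1}N,\qquad\hat\alpha_c=\min\{s\hat D(c),1\},\qquad M(x)=\Big\lceil\frac{\tau S\hat\alpha_c}{24}\Big\rceil\quad(x\in c).$$
- For $x\in c$, let $f_j(x)$ be the action of the first probe of deployment $j$ whose context lies in $c$. If there is no such probe, let $f_j(x)=\bot$.

For the analysis, pad the list with independent contexts, so that the construction always runs. The weights remain admissible, and the expected length changes by at most $12/T$.

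The padded experiment can be generated in another order. First draw an infinite IID list of contexts, the partition, and the fresh context $x$. Then generate the log, tossing each coin when its round arrives. On heads, use the next context in the list and draw its rewards from their conditional law. On all other rounds, make a new draw from $D$. This produces the same joint law. Below, "the past" includes these initial draws, all earlier deployments, and the kernel $\kappa_j$.

Let $c$ be the cell of $x$, and let $p_j(a\mid c)$ be the average of $p_j(a\mid\cdot)$ over $c$. Given the past, the scouting rounds of deployment $j$ independently produce a probe in $c$ with probability $D(c)/2$. Consequently,
$$\Pr\big(f_j(x)=a\mid\text{past}\big)=\alpha_c\,p_j(a\mid c),\qquad\alpha_c=1-\big(1-D(c)/2\big)^s,\tag{8}$$
and
$$\tfrac13\min\{sD(c),1\}\le\alpha_c\le\min\{sD(c),1\}.\tag{9}$$

**Matching: cell masses.** Let $\mathcal E$ be the event that $D(c)/2\le\hat D(c)\le2D(c)$. It is determined by the initial draws. The counts $N_c$ come from a sample independent of $\mathcal P$. By Chebyshev's inequality, a fixed cell violates these bounds with probability at most $8/(ND(c))$. Summing over cells with weights $D(c)$ gives
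$$\Pr(\mathcal E^c)\le8B/N.\tag{10}$$
On $\mathcal E$, (9) gives $\hat\alpha_c/6\le\alpha_c\le2\hat\alpha_c$.

**Matching: prediction errors.** Define
$$e_j(x)=1-\sum_ap_j(a\mid x)\,p_j(a\mid c),\qquad\bar e=\frac1S\sum_je_j .$$
The integral $\int e_j\,dD$ is the probability that two events drawn independently from the same $D$-random cell receive different actions. If they do, at least one of them disagrees with any given function that is constant on cells. Thus, for every $\pi\in\Pi$,
$$\int e_j\,dD\le2\int\big(1-p_j(\pi(x)\mid x)\big)D(dx)+2\,\mathrm{dist}(\pi,\mathcal P).$$
Choose $\pi$ as a function of $\kappa_j$ so that the first integral on the right is arbitrarily close to $\eta_j$. Given the reference list, $\mathcal P$ is drawn independently of the logger, and hence of this choice. Lemma 3.2 yields
$$\mathbb E\bar e(x)\le2\,\mathbb E\eta+2\gamma.\tag{11}$$

By (8), the conditional mean of $\mathrm{err}_j(x)$ given the past is $\alpha_ce_j(x)$. On $\mathcal E$ we have $\alpha_c/M(x)\le48/(\tau S)$. Therefore
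$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{M(x)}\sum_j\mathrm{err}_j(x)\Big]\le\frac{48\,\mathbb E\bar e(x)}\tau.\tag{12}$$

**Matching: filling the quota.** For every action $a$,
$$p_j(a\mid x)-p_j(a\mid c)\le p_j(a\mid x)\big(1-p_j(a\mid c)\big)\le e_j(x).$$
So $\bar p(h(x)\mid c)\ge\tau/2$, except on an event of probability at most $\mathbb Eu_\tau(h)+2\,\mathbb E\bar e(x)/\tau$.

The count $\nu(x)$ is a sum of indicators. By (8), their conditional means sum to $\Lambda=\alpha_cS\,\bar p(h(x)\mid c)$. An indicator $\xi$ with mean $\mu$ satisfies $\mathbb Ee^{-\xi}\le e^{-(1-1/e)\mu}$. Iterating this inequality, conditionally on the initial draws, gives
$$\mathbb E\exp\big(-\nu(x)+(1-1/e)\Lambda\big)\le1 .$$

Put $y=\tau S\alpha_c/2$. On $\mathcal E$, the inequality $\nu(x)<M(x)$ implies $\nu(x)<y/2$. The conditional probability that $\nu(x)<y/2$ and $\Lambda\ge y$ is at most $e^{-y/8}\le8/y$. By (9), $\sum_cD(c)/\alpha_c\le3(1+B/s)$. Combining these facts,
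$$\Pr\big(\mathcal E,\ \nu(x)<M(x)\big)\le\mathbb Eu_\tau(h)+\frac{2\,\mathbb E\bar e(x)}\tau+\frac{144(n+B)}{\tau T}.\tag{13}$$

**Matching: the second moment.** The binomial count $N_c$ satisfies $\mathbb E[1/(N_c+1)\mid\mathcal P]\le1/(ND(c))$. Since $1/\hat\alpha_c\le1+1/(s\hat D(c))$, inequality (5) gives
$$\mathbb E\sum_tW_t^2\le\frac{24}{\tau Ss}\Big(1+\frac Bs\Big)\le v:=\frac{216(1+B/n)}{\tau T}.$$
Substitute (10)–(13) into (4), and apply (1) with this $v$. The result is (7) with $\Delta_{\rm match}$. ∎

**Corollary 3.1.** *Fix $K,\tau,\delta,\mathcal H$ and a class with $\Gamma^*(m)=O(m^k)$, where $k\ge1$. For every $n\ge2$ there is a valid procedure such that, for all deployed loggers with $\eta=0$ and $u_\tau(h)=0$,*
$$\mathbb E|I(h)|=O\Big(T^{-1/2}+\min\{1/n,\ (nT)^{-1/(k+2)}\}\log T\Big),$$
*uniformly in $n$.*

*Proof.* Put $m_0=(nT)^{1/(k+2)}$, and recall that $G=O(\log T)$. If $n\ge m_0$, use $\Delta_{\rm learn}$.

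Otherwise use $\Delta_{\rm match}$ with $m=\lceil m_0\rceil$. Its first two terms are $O((\log T)/m_0)$. From $n<m_0$ we get $m_0^{k+1}<T$. Since $m$, $n$ and $B$ are all $O(m_0^k)$, the last term is also $O((\log T)/m_0)$. ∎

### 3.2 Policy Optimization

The weights do not depend on the target policy, so they can be constructed once and used for all of $\mathcal H$. Let $\hat h$ maximize $L(h)$ over $\mathcal H$, and report the certificate $\hat L=\max\{L(\hat h),0\}$.

**Theorem 3.3.** *Use either procedure of Theorem 3.2. For every logger, with probability at least $1-\delta$,*
$$V^{\hat h}\ge\hat L\ge\max_{h\in\mathcal H}\big(V^h-|I(h)|\big).$$
*For every deployed logger,*
$$\mathbb EV^{\hat h}\ge\max_{h\in\mathcal H}\big(V^h-\mathbb Eu_\tau(h)\big)-C\left(\frac{\mathbb E\eta}\tau+\sqrt{\frac\ell{\tau T}}+\Delta\right)-\delta .$$

*Proof.* Suppose that every interval contains its value. Then $V^{\hat h}\ge\hat L$. For each $h$, the lower endpoint of $I(h)$ is at least $V^h-|I(h)|$ and at most $\hat L$. This proves the first claim.

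Values lie in $[0,1]$, so the complementary event costs at most $\delta$ in expectation. The second claim now follows from (7). ∎

If $\eta=0$ and $n\ge G\sqrt{T/(\tau\ell)}$, the expected regret against every covered policy is $O(\sqrt{\ell/(\tau T)}+\delta)$. This is the usual rate for a randomized log with recorded probabilities of at least $\tau$.

For comparison, the bound of Strehl et al. (2010) is of order $\tau^{-1}\sqrt{\ell/T}$, plus a term for error in the estimated frequencies. It requires fixed, unconfounded policies, but allows a new policy on every round. The next section shows that this last freedom is incompatible with validity for all loggers.

## 4 Lower Bounds

Let $A=\{0,1\}$, let the only target be $h\equiv1$, and set $\delta=1/4$. Define
$$R(\Pi,T,n)=\inf_{\text{valid procedures}}\ \sup\ \mathbb E|I(h)| .$$
The supremum is over all $D$ and all deployed loggers that run policies from $\Pi$ and have $u_{1/4}(h)=0$. Our lower bounds on $R$ use only fixed sequences of policies, as in the original model of implicit exploration.

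Fix a context distribution. In the world $D_\epsilon$, action $0$ has reward zero. Action $1$ has a Bernoulli reward of mean $1/2-\epsilon$, independent of the context.

**Lemma 4.1.** *In the world $D_0$, consider a logger that ignores all rewards, and let*
$$b_t=\Pr(a_t=1\mid x_1,a_1,\dots,x_{t-1},a_{t-1},x_t).$$
*Suppose that $0<\epsilon\le1/4$ and*
$$\epsilon^2\sum_t\Pr(b_t>1-2\epsilon)\le1/32.\tag{14}$$
*Then every valid procedure has $\Pr(|I(h)|\ge\epsilon)\ge1/4$ on this log.*

Thus a short interval requires many rounds on which the action is almost perfectly predictable. Recording probabilities does not help unless the record is trusted, because the imitator below can record the same numbers.

*Proof.* We construct an imitating logger in the world $D_\epsilon$. It evaluates the function $b_t$ on its own history.

If $b_t\le1-2\epsilon$, it looks at the current reward of action $1$. It takes that action with probability $b_t/(1-2\epsilon)$ if the reward is one, and with probability $b_t/(1+2\epsilon)$ otherwise. Each of the observations $(a_t,r_{t,a_t})=(1,1)$ and $(1,0)$ then has probability $b_t/2$, exactly as in the original log.

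If $b_t>1-2\epsilon$, it ignores the reward and takes action $1$ with probability $b_t$. On such a round, the conditional relative entropy of the original observation with respect to the imitation is at most $-\frac12\ln(1-4\epsilon^2)\le4\epsilon^2$.

By the chain rule and (14), the relative entropy between the two logs is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Validity in both worlds now implies that, on the original log, the interval contains both $1/2$ and $1/2-\epsilon$ with probability at least $1-2\delta-1/4=1/4$. ∎

The lemma shows at once that the terms $\eta/\tau$ and $(\tau T)^{-1/2}$ in (7) are necessary. Take one context, the two constant policies, and $0<\eta\le\tau\le1/2$ with $2\tau S$ an integer. In the first $2\tau S$ deployments, play action $1$ with probability $1-\eta/(2\tau)$. In the others, play action $0$. This logger has coverage at least $\tau$ and departure rate $\eta$. Condition (14) holds both for $\epsilon=\eta/(4\tau)$ and for $\epsilon=1/(8\sqrt{\tau T})$.

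The remaining constructions share a form. Contexts are uniform on a set $X_0$ of size polynomial in $T$, and $S\ge\sqrt T$. Policies are drawn independently for the different deployments, and each context receives action $1$ with probability at least $1/2$. By Hoeffding's inequality, coverage $1/4$ fails somewhere with probability at most $|X_0|e^{-S/8}$. This is below $1/8$ for large $T$.

If (14) holds, then with probability at least $1/8$ the sequence has coverage and the interval has length at least $\epsilon$. Some fixed covering sequence therefore witnesses
$$R(\Pi,T,n)\ge\epsilon/8.\tag{15}$$

**Theorem 4.1.** *For all integers $k,d\ge1$ there is a class $\Pi_{k,d}$ with $\Gamma^*(m)=O(m^k)$ such that, for all sufficiently large $T$ and all $2\le n\le\sqrt T$,*
$$R(\Pi_{k,d},T,n)\ge c_0\min\big\{(nT)^{-1/(k+2)},\ (n^dT)^{-1/(d+2)}\big\}.$$
*For every $n$, also $R(\Pi_{k,d},T,n)\ge c_0T^{-1/2}$.*

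Take $n=T^{\beta+o(1)}$ with $n\ge2$, and let $d$ grow. Together with Corollary 3.1, the theorem shows that the best exponent available for all classes with $\Gamma^*(m)=O(m^k)$ is exactly
$$\min\Big\{\frac12,\ \max\Big\{\beta,\ \frac{1+\beta}{k+2}\Big\}\Big\}.$$

*Proof.* Let $X$ be the disjoint union of $\mathbb F_q^k$ over all primes $q$. A policy is specified by a prime $q$ and a polynomial $f$ over $\mathbb F_q$ in $k$ variables, of degree at most $d$. It takes action $0$ on the zeros of $f$ in $\mathbb F_q^k$, and action $1$ everywhere else.

Over any field, $m$ such polynomials have at most $\binom{k+dm}k$ zero patterns (Rónyai, Babai and Ganapathy, 2001). Summing over the primes used by a collection of $m$ policies gives $\Gamma^*(m)\le1+(d+1)^km^k$.

The class contains the constant policy $1$. Running it throughout and applying Lemma 4.1 with $\epsilon=(32T)^{-1/2}$ proves the last claim.

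For the first claim, put
$$Q=\max\{(nT)^{1/(k+2)},(n^dT)^{1/(d+2)}\},$$
so that $n\le Q\le\sqrt T$. By Bertrand's postulate, choose a prime $q\in[4Q,8Q]$. Let $X_0=\mathbb F_q^k$, and draw a uniformly random polynomial for each deployment.

The values of this polynomial at any $d+1$ or fewer distinct points are independent and uniform. Indeed, a product of at most $d$ affine functions can vanish at all but any chosen one of these points, so the evaluation map is onto.

Fix a round $t$. Let $Y$ be the set of earlier contexts in its deployment, and let $J\subseteq Y$ be those that received action $0$. Suppose that $x_t\notin Y$ and $|J|\le d-1$. Given the contexts, the observed action pattern has probability at most $q^{-|J|}$. A union bound over $Y\setminus J$, using independence at $|J|+2$ points, shows that
$$\Pr\big(f=0\text{ on }J\cup\{x_t\},\ \ f\ne0\text{ at every point of }Y\setminus J\big)\ge q^{-|J|-1}(1-n/q).$$
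Dividing gives $1-b_t\ge1/(2q)$.

With $\epsilon=1/(4q)$, it follows that
$$\Pr(b_t>1-2\epsilon)\le\Pr(x_t\in Y)+\Pr(|J|\ge d)\le\frac n{q^k}+\Big(\frac nq\Big)^d .$$
The left side of (14) is therefore at most
$$\frac1{16}\Big(\frac{nT}{q^{k+2}}+\frac{n^dT}{q^{d+2}}\Big)\le\frac1{32}.$$
Now (15) gives $R\ge1/(32q)\ge1/(256Q)$. ∎

The next theorem concerns individual classes. It shows that the slow rate is not special to the algebraic construction.

**Theorem 4.2.** *Let $\Pi$ be a class of policies with two actions.*

1. *If $\Pi$ contains two distinct policies, then $R(\Pi,T,1)\ge1/32$ for all large $T$.*
2. *For each fixed $n\ge2$, $R(\Pi,T,n)\to0$ if and only if $\Pi$ has finite VC dimension.*
3. *Suppose that $\Pi$ is nonempty and closed under exchanging the two actions. Let $m_T$ be the least $m$ with $m^2\Gamma^*(m)\ge T$. For all large even $T$,*
$$\frac1{48m_T}\le R(\Pi,T,2)\le\frac{C(G+\ln T)}{m_T}.$$

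For any fixed class of finite VC dimension, the bounds in part 3 differ by a factor $O(\log T)$. In particular, linear threshold policies on $\mathbb R^k$ have rate $T^{-1/(k+2)}$ up to a logarithm.

*Proof.* For part 1, put all mass on a context where two policies differ, and choose between them by a fair coin. Then $b_t=1/2$, so (15) applies with $\epsilon=1/4$.

For part 2, finite VC dimension implies polynomial $\Gamma^*$, and Corollary 3.1 applies. If the dimension is infinite, let $X_0$ be a shattered set of size $2T^2$, and deploy uniformly random labelings of it. Then $b_t=1/2$ unless the context repeats within its deployment. The expected number of repeats is at most $1/2$. Thus (14) and (15) hold with $\epsilon=1/4$.

For the upper bound in part 3, use $\Delta_{\rm match}$ with $m=m_T-1\ge m_T/2$. Since $m^2\Gamma^*(m)<T$, every term of (7) is $O((G+\ln T)/m)$.

For the lower bound, put $m=m_T$. Choose $m$ policies and a set $X_0$ of $\lceil T/m^2\rceil$ contexts with distinct action patterns under them. For each deployment, pick one of these policies uniformly and exchange its actions with probability $1/2$.

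The first action of a deployment is then a fair coin, and it reveals nothing about which of the $m$ policies was picked. Given that action and both contexts, the second action differs from the first with probability equal to the normalized Hamming distance between the two patterns. Hence $b_t\le1-1/m$ unless the patterns are equal or complementary.

This exception has probability at most $2/|X_0|$ in each of the $T/2$ deployments. Its expected number of occurrences is therefore at most $m^2$. Condition (14) holds with $\epsilon=1/(6m)$, and (15) completes the proof. ∎

## 5 Conclusion

Implicit exploration was introduced as a substitute for randomization. It also has a property that unverified randomization lacks: the log itself can certify a policy's value, with no assumption of unconfoundedness. Long deployments give this certificate at the rate of a randomized experiment. Deployments as short as two events give it at a slower rate, governed by the dual growth function of the policy class.

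This also addresses the question of Strehl, Langford and Kakade about loggers that depend on both history and context. Safety requires no constraint on such a logger. For accuracy, it is enough that the logger cover the target and hold each policy from a class of finite VC dimension for two scheduled rounds.

There are limitations. We have not shown that the partitions can be found efficiently, or that the dependence of $\Delta$ on $\tau$ is optimal. The world must also be stable over time, although small drift is harmless. If events are independent with laws bounded by $(1+\zeta)D$, the proof of Theorem 3.1 shows that widening each endpoint by $\zeta$ preserves validity. Finally, for $n>2$ we have determined the exponent only for the worst class with a given $k$. A characterization for each class remains open.
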